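\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Tn}{\mathbb T^n}
\newcommand{\Sc}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\Ext}{\mathsf A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\sN}{\mathsf N}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\title{A universal threshold for global convergence of\\ mean-field Langevin descent--ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how strong the interaction between two players must be to keep the mean-field Langevin descent--ascent (MFL-DA) from converging. Seo, Shin, Monmarch\'e and Choi proved that the mixed Nash equilibrium is locally stable, with a lower bound on the rate that involves only the oscillation of the payoff. We prove that it is globally exponentially stable whenever the non-separable part of the payoff is smaller, in the supremum norm, than a universal multiple of the temperature. The threshold does not depend on the dimension, on any derivative of the payoff, or on the spectral gaps of the players. The result extends to general-sum games with many players and arbitrary learning rates. The main tool is a curvature-free inequality which bounds half a time derivative of a curve of measures by its Wasserstein action and its Fisher information. The threshold is a purely mean-field effect: for each fixed number of particles, arbitrarily small payoffs can hold the particle system far from the equilibrium.
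\end{abstract}

\section{Introduction}

The zero-sum games that arise in adversarial learning are rarely convex--concave, and may have no equilibrium in pure strategies. One remedy, developed by \citet{DE20}, is to let the players choose probability measures and to regularize by entropy. For a smooth payoff $f$ on $\Tn\times\Tn$, where $\Tn=\R^n/\Z^n$, this leads to
\[
F(\mu,\nu)=\iint f\,d\mu\,d\nu+\int\mu\log\mu-\int\nu\log\nu .
\]
The temperature is normalized to one; inverse temperature $\beta$ corresponds to the payoff $\beta f$. The functional $F$ has a unique saddle point $(\mu^*,\nu^*)$, the \emph{mixed Nash equilibrium} (MNE), which satisfies
\begin{equation}\label{eq:gibbs}
\mu^*\propto e^{-\int f(\cdot,y)\,d\nu^*(y)},\qquad \nu^*\propto e^{\int f(x,\cdot)\,d\mu^*(x)}.
\end{equation}
Wasserstein descent in $\mu$ and ascent in $\nu$ give the \emph{mean-field Langevin descent--ascent} (MFL-DA)
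\begin{equation}\label{eq:main}
\begin{aligned}
\partial_t\mu_t&=\Delta\mu_t+\nabla\cdot\Big(\mu_t\nabla_x\int f(x,y)\,d\nu_t(y)\Big),\\
\partial_t\nu_t&=\Delta\nu_t-\nabla\cdot\Big(\nu_t\nabla_y\int f(x,y)\,d\mu_t(x)\Big).
\end{aligned}
\end{equation}

\citet{SSMC26} showed that the MNE attracts a Wasserstein neighborhood of itself, at every exponential rate below $4\pi^2e^{-\osc f}$. No derivative of $f$ enters this bound. They also transferred to the torus the oscillating solutions of \citet{MP26}, for a payoff that is both large and steep. Side by side, these two facts suggest a question that does not seem to have been raised.
\begin{quote}
\emph{Does non-convergence require a large interaction? Or can an interaction of tiny amplitude sustain it, if it is steep enough, if the dimension is high enough, or if the players mix slowly enough?}
\end{quote}
The second alternative is plausible. A small potential that varies rapidly in space and time can transport mass at any speed, as in a Brownian ratchet \citep{Rei02}, and in \eqref{eq:main} each player moves in a time-dependent potential created by the other. We prove that the first alternative holds nonetheless.

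We measure the interaction by
\[
\iota(f):=\sup_{x,x',y,y'}\big|f(x,y)-f(x',y)-f(x,y')+f(x',y')\big|\le2\osc f .
\]
It is unchanged when a separable function $V_1(x)-V_2(y)$ is added to $f$. Put
\[
\cH(t):=\KL(\mu_t\|\mu^*)+\KL(\nu_t\|\nu^*),
\]
and let $\rho>0$ be a log-Sobolev constant for both $\mu^*$ and $\nu^*$, normalized so that $2\rho\,\KL(\mu\|\mu^*)\le\int|\nabla\log(\mu/\mu^*)|^2d\mu$. By the Holley--Stroock lemma, $\rho=4\pi^2e^{-\osc f}$ is always admissible \citep[Ch.~5]{BGL14}.

\begin{theorem}[Global convergence below a universal threshold]\label{thm:main}
There are absolute constants $c,C>0$, with $Cc\le\frac12$, such that the following holds for every $n$ and every smooth $f$ with $\varepsilon:=\iota(f)\le c$. Every solution of \eqref{eq:main} converges to the MNE, and for all $t\ge0$
\begin{equation}\label{eq:decay}
\cH(t)\le C\big(1+\|\nabla f\|_\infty^2\,t\big)^{C\varepsilon}\,e^{-2(1-C\varepsilon)\rho t}\,\cH(0).
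\end{equation}
\end{theorem}

The threshold cannot be infinite, because of the oscillating example. Thus the theorem is sharp in terms of $\iota(f)$, up to the value of $c$, which we do not try to optimize. As $\varepsilon\to0$, the exponent in \eqref{eq:decay} tends to the rate $2\rho$ of two uncoupled Langevin dynamics.

For comparison, write $f=V_1(x)-V_2(y)+g(x,y)$. The usual entropy computation gives $\cH'\le-(\rho-\|\nabla g\|_\infty^2)\cH$, and hence convergence when
\begin{equation}\label{eq:classical}
\|\nabla g\|_\infty^2<\rho .
\end{equation}
Theorem~\ref{thm:main} involves neither side of this condition in its hypothesis. It allows $g$ to be arbitrarily steep and $\rho$ to be arbitrarily small. For instance, let $f=\beta(V_1(x)-V_2(y)+\alpha g(x,y))$, where $V_1$ has two wells and $\beta$ is large. Then \eqref{eq:classical} requires $\alpha$ to be exponentially small in $\beta$, whereas Theorem~\ref{thm:main} applies for $|\alpha|\le c/(\beta\,\iota(g))$. Corollary~\ref{cor:general} gives the same conclusion for general-sum games on closed manifolds.

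\medskip
Equation \eqref{eq:main} is simulated by the particle system
\begin{equation}\label{eq:particle}
\begin{aligned}
dX^i_t&=-\frac1N\sum_{j=1}^N\nabla_xf(X^i_t,Y^j_t)\,dt+\sqrt2\,dB^i_t,\\
dY^j_t&=+\frac1N\sum_{i=1}^N\nabla_yf(X^i_t,Y^j_t)\,dt+\sqrt2\,d\bar B^j_t,
\end{aligned}
\end{equation}
driven by $2N$ independent Brownian motions. Let $\mu^N_t$ and $\nu^N_t$ be its empirical measures. For a fixed payoff and large $N$, the particles follow Theorem~\ref{thm:main}. For fixed $N$, however, our question has the opposite answer.

\begin{theorem}[Particles below the threshold]\label{thm:particle}\leavevmode
\begin{enumerate}
\item[(i)] If $\iota(f)\le c$, there are $C_f,\lambda,\eta>0$, depending on $f$, such that for every $N$, every initial law and every $t\ge0$,
\[
\E\big[W_2(\mu^N_t,\mu^*)+W_2(\nu^N_t,\nu^*)\big]\le C_f\big(e^{-\lambda t}+N^{-\eta}\big).
\]
\item[(ii)] Let $n=1$. For every $N$ and every $\varepsilon>0$ there is a trigonometric polynomial $f$ with $\|f\|_\infty\le\varepsilon$ such that, for every initial law,
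\[
\lim_{t\to\infty}\E\,W_2^2(\mu^N_t,\delta_0)\le\varepsilon .
\]
\end{enumerate}
\end{theorem}

In (ii), the density of $\mu^*$ lies between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$. So for small $\varepsilon$ the mean-field flow converges to an almost uniform measure, while the particles gather near one point. In particular, no bound that is uniform over $\{\iota(f)\le c\}$ can hold in (i).

\section{Related work}

\paragraph{Convergence of MFL-DA.}
\citet{WC24} asked whether \eqref{eq:main} always converges. Local stability was proved by \citet{SSMC26} and by \citet{WC26}, and extended to equilibria without a spectral gap by \citet{AW26}. Global convergence fails in general \citep{MP26}. It is known for strongly convex--concave payoffs \citep{CHMR24,CMWW25} and for sufficiently separated time scales \citep{Lu23}. Confinement of particles near a stable equilibrium, over times exponential in $N$, is proved by \citet{SSMC26} and \citet{CC26}.

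\paragraph{Weak interaction.}
For McKean--Vlasov equations without a gradient-flow structure, global convergence at weak coupling has been obtained by coupling and Harris-type arguments; see \citet{EGZ19} and \citet{BRS19}. The criteria of this kind that we know resemble \eqref{eq:classical}: they compare a norm of the interaction force with a mixing rate. When both players descend the same $f$, a criterion in terms of $\iota(f)$ is easy. The flow then dissipates a free energy, which is convex for small $\iota(f)$ by Pinsker's inequality, and the method of \citet{Chi22} and \citet{NWS22} applies. This argument is unavailable when the players compete. Smallness of $\iota(f)$ is a condition of the type of \citet{Dob68}: it makes the Gibbs best-response map a contraction in total variation. Our result is that such a static condition also controls the Langevin dynamics.

\paragraph{Origin of the techniques.}
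For linear parabolic equations in $L^2$, half a time derivative is gained by testing against a Hilbert transform in time. This idea is due to \citet{Kap66}; see also \citet{AE16}. Proposition~\ref{prop:half} is a counterpart at the level of entropy. Like the HWI inequality of \citet{OV00}, it interpolates between transport and Fisher information, but it needs no curvature bound. Its proof uses an extension of the kind studied by \citet{CS07}, and the Bellman function method for Carleson embeddings \citep{NTV99,PW02}. Lemma~\ref{lem:square} is modeled on the Carleson-measure description of $A_\infty$ weights by \citet{FKP91}. Theorem~\ref{thm:particle}(ii) uses the perturbed test functions of periodic homogenization \citep{PS08}.

\section{Mean-field convergence: proof of Theorem~\ref{thm:main}}

In this section $c$ and $C$ denote positive absolute constants, which may change from line to line. The first subsection is informal and is not used in the proofs.

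\subsection{Heuristic explanation of the threshold}

\noindent\textbf{(1) Entropy balance.}
Along the flow, $\cH'=-\cI-\cP$, where $\cI$ is the squared Wasserstein speed and $\cP$ comes from the interaction. Take $f(x,y)=a(x)b(y)$, and set $A=\int a\,d(\mu-\mu^*)$ and $B=\int b\,d(\nu-\nu^*)$. Then $\cP=B\dot A-A\dot B$. A cycle can persist only if the area swept by $(A,B)$ pays for the dissipation $\int\cI\,dt$.

\medskip\noindent\textbf{(2) Area costs half a derivative.}
The area of a closed curve is bounded by the square of its $\dot H^{1/2}$ seminorm. If $t\mapsto(\mu_t,\nu_t)$ is measured in total variation, the payoff enters this bound only through $\iota(f)$.

\medskip\noindent\textbf{(3) Dissipation controls half a derivative.}
Consider a small perturbation of a Gibbs measure with time frequency $\omega$, along an eigenfunction of the weighted Laplacian with eigenvalue $\lambda$. Its Fisher information is proportional to $\lambda$, and its squared speed to $\omega^2/\lambda$. Their geometric mean is $|\omega|$, whatever $\lambda$ is. Along a Langevin flow both quantities equal $\cI$. We therefore expect $|\int\cP|\le C\iota(f)\int\cI$.

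The difficulty is to prove (3) far from equilibrium. If $h$ is the relative density, the natural test function is the Hilbert transform in time of $\log h$. Estimating it requires $t\mapsto h(t,x)$ to be a Muckenhoupt weight, with bounds that we do not have. For each $x$ we will keep only those time scales on which $h(\cdot,x)$ behaves like such a weight, and show that the others are negligible.

\subsection{A half-derivative estimate for curves of measures}

Let $\Sc$ be a circle of any length, which serves as the time axis. In this subsection $\iint$ denotes the integral over $\Sc\times(0,\infty)$ with respect to $dt\,dr$. For a function $\xi$ from $\Sc$ to a normed space, put
\[
[\xi]^2:=\iint\frac{\|\xi_{t+r}-\xi_t\|^2}{r^2}.
\]
A subscript $q$ indicates that the norm is that of $L^q$. A change of variables gives
\begin{equation}\label{eq:scale}
\iint\frac{\|\xi_{t+rs}-\xi_{t+rs'}\|^2}{r^2}=|s-s'|\,[\xi]^2,\qquad s,s'\in\R .
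\end{equation}
For a smooth positive probability density $\gamma$, write $\dv_\gamma j=\gamma^{-1}\nabla\cdot(\gamma j)$.

\begin{proposition}[Half-derivative estimate]\label{prop:half}
There are absolute constants $c_0\in(0,\frac12)$ and $C$ with the following property. Let $\gamma$ be a smooth positive probability density on a closed Riemannian manifold $X$. Let $h>0$ and $\sigma$ be smooth functions on $\Sc\times X$, and let $j$ be a smooth time-dependent vector field, such that
\[
\partial_t(\sigma h)+\dv_\gamma j=0,\qquad\int_X\sigma h\,d\gamma=1,\qquad|\sigma-1|\le c_0 .
\]
Then, with $L^2=L^2(\gamma)$,
\begin{equation}\label{eq:half}
[\sqrt h\,]_2^2\le C\Big(\int_\Sc\!\int_X\frac{|j|^2}{h}\,d\gamma\,dt\Big)^{1/2}\Big(\int_\Sc\!\int_X\frac{|\nabla h|^2}{h}\,d\gamma\,dt\Big)^{1/2}+C[\sigma]_\infty^2 .
\end{equation}
\end{proposition}

When $\sigma=1$, the left side is the squared $\dot H^{1/2}$ seminorm of the curve $h_t\gamma$ in the Hellinger distance. The two integrals are its kinetic action and its integrated Fisher information. Allowing $\sigma\ne1$ lets the reference measure move, without any control on $\nabla\sigma$.

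The proof works in the time variable alone, one point $x$ at a time. Let $S$ be a random variable with density $\phi(s)=\frac2\pi(1+s^2)^{-2}$, so that $\E S^2=1$. We extend a smooth function $v$ on $\Sc$ by
\[
\Ext v(t,r)=\Ext_rv(t):=\E\,v(t+rS).
\]
The Fourier multiplier of $\Ext_r$ is $(1+r|\omega|)e^{-r|\omega|}$. Hence $\Ext v$ is smooth on $\Sc\times[0,\infty)$, tends to a constant exponentially fast with all its derivatives as $r\to\infty$, and satisfies
\[
\cL\,\Ext v=0,\qquad\cL:=\partial_t^2+\partial_r^2-\frac2r\partial_r .
\]
We have $\partial_t\Ext v=-r^{-1}\int\phi'(s)v(t+rs)\,ds$, with $|\phi'|\le2\phi$ and $\int\phi'=0$. Therefore
\begin{equation}\label{eq:dt}
|\partial_t\Ext v(t,r)|\le\frac2r\,\E|v(t+rS)-a|\qquad\text{for every }a\in\R .
\end{equation}
Write $D=(\partial_t,\partial_r)$. If $G$ and $\tilde G$ are smooth functions of finitely many extensions, then
\begin{align}
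\iint r\,\cL G&\le3\int_\Sc G(t,0)\,dt\qquad\text{when }G\ge0,\label{eq:green}\\
\Big|\iint G\,\partial_t\tilde G\Big|&\le\iint r\,|DG|\,|D\tilde G|.\label{eq:jac}
\end{align}
The first follows from $\int_0^\infty(r\partial_r^2G-2\partial_rG)\,dr=3G(t,0)-3G(t,\infty)$. For the second, integrate by parts in $r$ and then in $t$ to get
\[
\iint G\,\partial_t\tilde G=-\iint r\,\partial_r(G\,\partial_t\tilde G)=-\iint r\,(\partial_rG\,\partial_t\tilde G-\partial_tG\,\partial_r\tilde G).
\]

In the next two lemmas, $g$ is a smooth positive function on $\Sc$, and
\[
u:=\Ext g,\qquad U:=\Ext(g^2).
\]
By Jensen's inequality, $u^2\le U$. The scales that we keep are those where $u^2$ is comparable to $U$.

\begin{lemma}[Regular scales suffice]\label{lem:regular}
There is an absolute constant $\eta_0\in(0,1)$ such that
\[
[g]^2\le128\iint_{\{u^2\ge\eta_0U\}}\frac{(\partial_tU)^2}{U}.
\]
\end{lemma}

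\begin{proof}
\emph{Step 1. All scales.} Write $U_r=U(\cdot,r)$, and put $e(r)=\|g-\sqrt{U_r}\|$ and $d(r)=\|\partial_t\sqrt{U_r}\|$, with norms in $L^2(\Sc)$. For smooth $v>0$, the triangle inequality in $L^2(\mathbb P)$ gives
\[
\big|\sqrt{\Ext_rv(t)}-\sqrt{v(t)}\big|^2\le\E\big|\sqrt{v(t+rS)}-\sqrt{v(t)}\big|^2 .
\]
Hence $\|\sqrt{\Ext_rv}-\sqrt v\|\le r\|\partial_t\sqrt v\|$. In particular $e(r)/r$ belongs to $L^2(dr)$, since $e$ is also bounded. As $\Ext_{2r}U_r=\Ext_rU_{2r}$, we obtain
\[
e(2r)\le e(r)+2r\,d(r)+r\,d(2r).
\]
Divide by $r$ and take norms in $L^2(dr)$. This gives $(\sqrt2-1)\|e/r\|_{L^2(dr)}\le3\|d\|_{L^2(dr)}$. Since $\|g(\cdot+r)-g\|\le2e(r)+r\,d(r)$, it follows that $[g]\le16\|d\|_{L^2(dr)}$, that is,
\begin{equation}\label{eq:allscales}
[g]^2\le64\iint\frac{(\partial_tU)^2}{U}.
\end{equation}

\emph{Step 2. The discarded scales.} Truncate $S$ to a large interval and add an independent uniform variable on a short interval. This produces a variable $S^*$ with $\E|S-S^*|\le2^{-11}$, whose conditional density given $S$ is at most $K\phi$ for an absolute constant $K\ge1$. Put $Z=|g(t+rS)-g(t+rS^*)|$. Then $g(t+rS)\le\E[Z\mid S]+Ku$, and so
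\[
U\le2\E Z^2+2K^2u^2 .
\]
Let $\eta_0=1/(4K^2)$. Where $u^2<\eta_0U$, we get $U\le4\E Z^2$. Moreover $|\partial_tU|\le2U/r$ by \eqref{eq:dt}. Using \eqref{eq:scale},
\[
\iint_{\{u^2<\eta_0U\}}\frac{(\partial_tU)^2}{U}\le16\iint\frac{\E Z^2}{r^2}=16\,\E|S-S^*|\,[g]^2\le\frac{[g]^2}{128}.
\]
This part of \eqref{eq:allscales} can be absorbed into the left side.
\end{proof}

Set
\[
\Omega:=\{u^2\ge\eta_0U/2\},\qquad\Gamma:=\frac{|Du|}u+\frac{|DU|}U,\qquad\sN(G):=|DG|+\Gamma|G| .
\]

\begin{lemma}[Weighted square functions]\label{lem:square}
For every smooth $v$ on $\Sc$ and $i\in\{0,1\}$,
\[
\iint_\Omega r\,\frac{\sN(\Ext v)^2}{U^i}\le C\int_\Sc\frac{v^2}{g^{2i}}\,dt .
\]
\end{lemma}

\begin{proof}
Let $w=U^i(2-u^4/U^2)$. Then $U^i\le w\le2U^i$ and $|Dw|\le C\Gamma w$, and $w=g^{2i}$ at $r=0$. Put $q=2-i$, $\mathbf a=Du/u$ and $\mathbf b=DU/U$. Since $\cL u=\cL U=0$,
\[
-\cL w=\cL(u^4U^{-q})=u^4U^{-q}\big(12|\mathbf a|^2-8q\,\mathbf a\cdot\mathbf b+q(q+1)|\mathbf b|^2\big).
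\]
This quadratic form is positive definite for $q=1,2$. Thus $-\cL w\ge0$ everywhere, and $-\cL w\ge c\,\Gamma^2U^i$ on $\Omega$. For $G=\Ext v$ we have
\[
\cL\Big(\frac{G^2}w\Big)=\frac2w\Big|DG-\frac Gw Dw\Big|^2-\frac{G^2}{w^2}\cL w .
\]
Both terms are nonnegative. On $\Omega$ the second is at least $c\,\Gamma^2G^2/U^i$. Since $|DG|\le|DG-\frac GwDw|+C\Gamma|G|$, their sum is at least $c\,\sN(G)^2/U^i$ on $\Omega$. Now apply \eqref{eq:green} to $G^2/w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
Let $g=\sqrt h$, and define $u,U,\Omega,\Gamma,\sN$ from $g(\cdot,x)$ for each $x\in X$. Let $M=\Ext(\sigma h)$ and $J=\Ext j$, so that $\partial_tM+\dv_\gamma J=0$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,\eta_0/2]$ and to $1$ on $[\eta_0,\infty)$. Set
\[
\Phi:=\frac{\chi(u^2/U)}U,\qquad B:=\Phi\,\partial_tU,\qquad Q:=\int_X\iint\Phi\,(\partial_tU)^2\,d\gamma .
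\]
Then $Q<\infty$, and $[g]_2^2\le128\,Q$ by Lemma~\ref{lem:regular}. Testing the extended continuity equation against $B$ gives
\begin{equation}\label{eq:Q}
Q=\int_X\iint J\cdot\nabla B\,d\gamma-\int_X\iint B\,\partial_t(M-U)\,d\gamma=:Q_1+Q_2 .
\end{equation}

\emph{Step 1. The transport term.} Fix $x$ and a unit vector $e\in T_xX$, and write $J_e=J\cdot e$. Then
\begin{equation}\label{eq:split}
J_e\,\partial_eB=(\Phi J_e)\,\partial_t(\partial_eU)+(J_e\,\partial_e\Phi)\,\partial_tU,
\end{equation}
where $\partial_eU=\Ext(\partial_eh)$ and $\partial_eu=\Ext(\partial_eg)$ are again extensions. As a function of $(U,u)$, the coefficient $\Phi$ vanishes outside $\Omega$, and $|\partial_U^k\partial_u^l\Phi|\le CU^{-1-k}u^{-l}$ for $k+l\le2$. With
\[
R_e:=\frac{\sN(\partial_eU)}U+\frac{\sN(\partial_eu)}u,
\]
the chain rule therefore gives
\[
|D(\Phi J_e)|\le\frac{C\,\sN(J_e)}U,\qquad\Gamma|\partial_e\Phi|+|D\partial_e\Phi|\le\frac{CR_e}U .
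\]
Also $|D\partial_eU|\le UR_e$ and $|DU|\le\Gamma U$. Applying \eqref{eq:jac} to both terms of \eqref{eq:split}, we obtain
\[
\Big|\iint J_e\,\partial_eB\Big|\le C\iint_\Omega r\,\sN(J_e)R_e
\le C\iint_\Omega r\,\frac{\sN(J_e)}{\sqrt U}\Big(\frac{\sN(\partial_eU)}{\sqrt U}+\sN(\partial_eu)\Big),
\]
where we used $u\ge c\sqrt U$ on $\Omega$. By Cauchy--Schwarz, Lemma~\ref{lem:square}, and the identity $(\partial_eg)^2=(\partial_eh)^2/4h$, this is at most
\[
C\Big(\int_\Sc\frac{(j\cdot e)^2}h\,dt\Big)^{1/2}\Big(\int_\Sc\frac{(\partial_eh)^2}h\,dt\Big)^{1/2}.
\]
Sum over an orthonormal basis of $T_xX$ and integrate in $x$, using Cauchy--Schwarz each time. No dimensional factor appears, and $|Q_1|$ is bounded by the first term on the right of \eqref{eq:half}.

\emph{Step 2. The moving reference measure.} Let $S'$ be an independent copy of $S$. Subscripts $1$ and $2$ denote evaluation at the times $t+rS$ and $t+rS'$. We have $M-U=\Ext((\sigma-1)h)$, so \eqref{eq:dt} gives
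\[
|\partial_t(M-U)|\le\frac2r\,\E\big[c_0|g_1-g_2|(g_1+g_2)+|\sigma_1-\sigma_2|h_2\big].
\]
Since $\E h_1=\E h_2=U$, Cauchy--Schwarz yields
\[
\frac{|\partial_t(M-U)|^2}U\le\frac C{r^2}\,\E\big[c_0^2|g_1-g_2|^2+|\sigma_1-\sigma_2|^2h_2\big].
\]
By \eqref{eq:scale} and $\int h\,d\gamma\le2$, the integral of the right side over $(x,t,r)$ is at most $C(c_0^2[g]_2^2+[\sigma]_\infty^2)$. Since $B^2U\le\Phi(\partial_tU)^2$, we get
\[
|Q_2|\le\tfrac12Q+C\big(c_0^2[g]_2^2+[\sigma]_\infty^2\big).
\]
Insert both estimates in \eqref{eq:Q}, use $[g]_2^2\le128\,Q$, and choose $c_0$ small enough to absorb the term $c_0^2[g]_2^2$.
\end{proof}

\subsection{From half a derivative to global convergence}

We use only a Lipschitz property of the coupling, so we work in a general setting. For $p=1,\dots,P$, let $\gamma^p$ be a smooth positive probability density on a closed connected Riemannian manifold $X_p$, with log-Sobolev constant $\rho$. For families $\xi=(\xi^p)$ and $\zeta=(\zeta^p)$, write
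\[
\|\xi\|_q^2:=\sum_p\|\xi^p\|_{L^q(\gamma^p)}^2,\qquad\langle\xi,\zeta\rangle:=\sum_p\int\xi^p\zeta^p\,d\gamma^p .
\]
Let $m^p>0$ and $W^p$ be smooth on $[0,T]\times X_p$, with $\int m^p\,d\gamma^p=1$ and
\begin{equation}\label{eq:abstract}
\partial_tm^p=\dv_{\gamma^p}(\nabla m^p+m^p\nabla W^p).
\end{equation}
Assume that for some $\varepsilon,\Lambda>0$ and all $s,t,p$,
\begin{equation}\label{eq:hyp}
\begin{aligned}
\|W_t-W_s\|_\infty&\le\varepsilon\|m_t-m_s\|_1,&\qquad\|W_t\|_\infty&\le\varepsilon\|m_t-1\|_1,\\
\|\nabla W_t\|_\infty&\le\Lambda\|m_t-1\|_1,&|W^p_t|&\le2\varepsilon .
\end{aligned}
\end{equation}

\begin{proposition}[Small gain]\label{prop:gain}
If $\varepsilon\le c$, then $\cH:=\langle m,\log m\rangle$ satisfies
\[
\cH(T)\le C(1+\Lambda^2T)^{C\varepsilon}e^{-2(1-C\varepsilon)\rho T}\cH(0).
\]
\end{proposition}

We begin with three elementary facts. Put $\sigma^p=e^{-W^p}$ and $h^p=m^p/\sigma^p$, so that \eqref{eq:abstract} reads $\partial_t(\sigma^ph^p)=\dv_{\gamma^p}(\sigma^p\nabla h^p)$. Define
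\[
\cI:=\langle m,|\nabla\log h|^2\rangle,\qquad\cP:=\langle W,\partial_tm\rangle .
\]
First, since $\log m=\log h-W$,
\begin{equation}\label{eq:balance}
\cH'=-\cI-\cP .
\end{equation}
Second, Pinsker's inequality gives $\|m-1\|_1^2\le2\cH$. After an integration by parts,
\begin{equation}\label{eq:crude}
|\cP|\le\Lambda\sqrt{2\cH\cI}\le\varepsilon\cI+\cH/\tau,\qquad\tau:=\varepsilon/\Lambda^2 .
\end{equation}
Third, the probability measure $\tilde\gamma^p\propto\sigma^p\gamma^p$ has log-Sobolev constant $e^{-4\varepsilon}\rho$, by the Holley--Stroock lemma. By Jensen's inequality,
\[
\sum_p\KL(m^p\gamma^p\|\tilde\gamma^p)\ge\cH+\langle W,m-1\rangle\ge(1-2\varepsilon)\cH .
\]
Consequently
\begin{equation}\label{eq:lsi}
\cI\ge2(1-6\varepsilon)\rho\,\cH .
\end{equation}

The next lemma replaces \eqref{eq:crude} by a time-averaged bound in which $\Lambda$ does not appear.

\begin{lemma}[Work is controlled by dissipation]\label{lem:work}
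Let $\varepsilon\le c$, let $[a,b]\subset[0,T]$ have length $\ell$, and let $\psi$ be Lipschitz with $\psi(a)=\psi(b)=0$. Then
\[
\Big|\int_a^b\psi\,\cP\,dt\Big|\le C\varepsilon\,\ell\,\|\psi'\|_\infty\int_a^b\Big(\cI+\frac{\cH}\ell\Big)dt .
\]
\end{lemma}

\begin{proof}
Glue $[a,b]$ to its mirror image to form a circle $\Sc$, and let $\theta:\Sc\to[a,b]$ be the folding map. Choose smooth maps $\theta_k:\Sc\to[a,b]$ with $|\theta_k'|\le1$ that converge uniformly to $\theta$. Apply Proposition~\ref{prop:half} to $h^p\circ\theta_k$ and $\sigma^p\circ\theta_k$, with flux $-\theta_k'\,(\sigma^p\nabla h^p)\circ\theta_k$, and sum over $p$. We get
\[
[\sqrt h\circ\theta_k]_2^2\le C\int_\Sc\cI\circ\theta_k\,dt+C[\sigma\circ\theta_k]_\infty^2 .
\]
From $m=\sigma h$ and \eqref{eq:hyp},
\[
\|m_t-m_s\|_1\le C\|\sqrt{h_t}-\sqrt{h_s}\|_2+C\|\sigma_t-\sigma_s\|_\infty,\qquad\|\sigma_t-\sigma_s\|_\infty\le C\varepsilon\|m_t-m_s\|_1 .
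\]
Thus $[m\circ\theta_k]_1^2\le C\int_\Sc\cI\circ\theta_k+C\varepsilon^2[m\circ\theta_k]_1^2$. We absorb the last term and let $k\to\infty$. By Fatou's lemma, $\zeta:=m\circ\theta$ satisfies
\begin{equation}\label{eq:mhalf}
[\zeta]_1^2\le C\int_a^b\cI\,dt .
\end{equation}

Normalize $\ell\|\psi'\|_\infty=1$, and extend $\psi$ by zero on the mirror image. Then $|\psi|\le1$ and $|\psi(t+r)-\psi(t)|\le\min(r/\ell,2)$. By \eqref{eq:hyp} and Pinsker's inequality, $\xi:=\psi\,(W\circ\theta)$ satisfies
\[
[\xi]_\infty^2\le C\varepsilon^2\Big([\zeta]_1^2+\frac1\ell\int_a^b\cH\,dt\Big).
\]
The area inequality of Appendix~\ref{app:area} gives
\[
\Big|\int_a^b\psi\,\cP\,dt\Big|=\Big|\int_\Sc\langle\xi,\partial_t\zeta\rangle\,dt\Big|\le[\xi]_\infty[\zeta]_1,
\]
and \eqref{eq:mhalf} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
We apply Lemma~\ref{lem:work} on intervals that shrink towards the endpoints of $[0,T]$, and use \eqref{eq:crude} on the two layers that remain.

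\emph{Step 1. A partition of unity.} On $[0,T]$, let
\[
\vartheta(t):=\log\frac{t+\tau}{T+\tau-t}+\rho t,\qquad\omega:=\vartheta'=\frac1{t+\tau}+\frac1{T+\tau-t}+\rho .
\]
Since $|\omega'|\le\omega^2$, the function $\log\omega$ is $1$-Lipschitz with respect to $\vartheta$. For each integer $k$ with $[k-1,k+1]\subset\vartheta([0,T])$, put
\[
I_k:=\vartheta^{-1}([k-1,k+1]),\qquad\psi_k:=(1-|\vartheta-k|)_+ .
\]
On $I_k$ we have $2e^{-2}\le\omega|I_k|\le2e^2$. Almost every point lies in at most two of the $I_k$. The sum $\sum_k\psi_k$ lies in $[0,1]$, and equals $1$ wherever $\vartheta(0)+2\le\vartheta\le\vartheta(T)-2$. In particular, as $\log8>2$, it equals $1$ outside
\[
E:=\{t\in[0,T]:\min(t,T-t)<7\tau\}.
\]
Note that $|E|\le14\tau$, and that $1/\tau\le8\omega$ on $E$.

\emph{Step 2. A weighted entropy balance.} For $\lambda\in[0,2\rho]$ and $\kappa\in[0,1]$, define $w>0$ by
\[
w(0)=1,\qquad w'/w=\lambda-\kappa\omega-\tau^{-1}\mathbf 1_E .
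\]
Then $|w'/w|\le11\omega$, and hence $|I_k|\,\|(w\psi_k)'\|_\infty\le C\min_{I_k}w$. Apply Lemma~\ref{lem:work} to each $w\psi_k$, and bound the remainder $w(1-\sum_k\psi_k)\cP$ by \eqref{eq:crude}. This gives
\[
\Big|\int_0^Tw\,\cP\Big|\le C_1\varepsilon\int_0^Tw\,(\cI+\omega\cH)+\frac1\tau\int_Ew\,\cH,
\]
where $C_1$ is absolute and does not depend on $\lambda$ or $\kappa$. By \eqref{eq:balance},
\[
w(T)\cH(T)-\cH(0)\le\int_0^Tw\Big[\big(\lambda+(C_1\varepsilon-\kappa)\omega\big)\cH-(1-C_1\varepsilon)\cI\Big].
\]
Choose $\kappa=C_1\varepsilon$ and $\lambda=2(1-C_1\varepsilon)(1-6\varepsilon)\rho$, which is allowed for small $\varepsilon$. The right side is then nonpositive by \eqref{eq:lsi}. Since $\vartheta(T)-\vartheta(0)=2\log(1+T/\tau)+\rho T$, we conclude that
\[
\cH(T)\le\frac{\cH(0)}{w(T)}\le e^{14}\big(1+\Lambda^2T/\varepsilon\big)^{2\kappa}e^{-(\lambda-\kappa\rho)T}\cH(0).
\]
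The factor $\varepsilon^{-2\kappa}=\varepsilon^{-2C_1\varepsilon}$ is bounded, and the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Equation \eqref{eq:main} has a unique solution for every pair of initial probability measures \citep[Appendix~A.3]{SSMC26}. Since $f$ is smooth, the solution is smooth and positive for $t>0$. Take $(\gamma^1,\gamma^2)=(\mu^*,\nu^*)$ and $m=(\mu/\mu^*,\nu/\nu^*)$. Put
\[
\bar f(x,y)=f(x,y)-f(x,0)-f(0,y)+f(0,0),
\]
so that $|\bar f|\le\varepsilon$. By \eqref{eq:gibbs}, equation \eqref{eq:main} is \eqref{eq:abstract} with
\[
W^1_t=\int\bar f(\cdot,y)\,d(\nu_t-\nu^*)(y),\qquad W^2_t=-\int\bar f(x,\cdot)\,d(\mu_t-\mu^*)(x).
\]
Replacing $\bar f$ by $f$ does not change $\nabla W^1$ or $\nabla W^2$. Hence \eqref{eq:hyp} holds with $\Lambda=\|\nabla f\|_\infty$. If $\varepsilon=0$, then $W=0$ and \eqref{eq:decay} is the classical entropy decay. Otherwise, apply Proposition~\ref{prop:gain} on $[s,t]$ with $s>0$. As $\cH(s)<\infty$, every solution converges. To obtain \eqref{eq:decay}, let $s\downarrow0$, using the bound $\cH(s)\le\cH(0)+C\Lambda^2s$ given by Girsanov's theorem.
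\end{proof}

\begin{corollary}[General-sum games]\label{cor:general}
Let $V_p$ and $k_{pq}$ be smooth functions on $X_p$ and $X_p\times X_q$, let $\eta_p>0$, and consider
\[
\partial_t\mu^p=\eta_p\Big[\Delta\mu^p+\nabla\cdot\Big(\mu^p\,\nabla\Big(V_p+\sum_q\int k_{pq}(\cdot,y)\,d\mu^q(y)\Big)\Big)\Big],\qquad p=1,\dots,P .
\]
If every row sum and every column sum of the matrix $(\iota(k_{pq}))$ is at most $c$, then there is a unique stationary state, and every solution converges to it exponentially fast in relative entropy.
\end{corollary}

\begin{proof}
Rescaling the metrics reduces to $\eta_p=1$ and leaves $\iota(k_{pq})$ unchanged. The Schauder fixed point theorem, applied to the Gibbs best-response map, gives a stationary state $(\gamma^p)$. Define $W^p=\sum_q\int\bar k_{pq}(\cdot,y)\,d(\mu^q-\gamma^q)(y)$, with $\bar k_{pq}$ formed like $\bar f$ from arbitrary base points. By the Schur test, \eqref{eq:hyp} holds with $\varepsilon=c$ and some finite $\Lambda$. Proposition~\ref{prop:gain} gives convergence, and hence uniqueness.
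\end{proof}

\section{Particle system: proof of Theorem~\ref{thm:particle}}

Part (i) follows from Theorem~\ref{thm:main} by a standard restart argument. For part (ii), we build a ratchet out of the interaction within a single pair of particles.

\begin{proof}[Proof of (i)]
We use two results of \citet[Sections~3.2 and~4]{SSMC26}. The first is that the densities of any solution of \eqref{eq:main} at time $1$ are bounded by a constant depending only on $f$. The second is their synchronous coupling estimate: if $(\mu_s,\nu_s)$ solves \eqref{eq:main} from the empirical measures of a fixed initial configuration, then
\[
\E\big[W_2(\mu^N_s,\mu_s)+W_2(\nu^N_s,\nu_s)\big]\le C_fe^{Ls}N^{-\eta_1},
\]
where $C_f,L,\eta_1>0$ depend only on $f$.

The first result gives $\cH(1)\le C_f$. By Theorem~\ref{thm:main}, Pinsker's inequality and the boundedness of $\Tn$, there is $\lambda>0$ such that $W_2(\mu_s,\mu^*)+W_2(\nu_s,\nu^*)\le C_fe^{-\lambda s}$ for all initial data. Now condition on the particles at time $t-s$, and start the mean-field flow from their empirical measures. The quantity in (i) is then at most $C_f(e^{-\lambda s}+e^{Ls}N^{-\eta_1})$. Take $s=\min(t,\eta_1\log N/(2L))$.
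\end{proof}

\begin{proof}[Proof of (ii)]
Let $p_1=(2,2)$, $p_2=(1,-1)$ and $p_3=(-3,-1)$. For $A>0$ and $k\in2\pi\mathbb N$, define
\[
\varphi(\theta)=2\sum_{l=1}^3\sin(p_l\cdot\theta),\qquad a(x)=A\sin(2\pi x),\qquad f_k(x,y)=k^{-1/3}a(x)\,\varphi(kx,ky).
\]
We fix $N$ and $A$ and let $k\to\infty$. Write $z=(x_1,\dots,x_N,y_1,\dots,y_N)$ and $R=\mathrm{diag}(-I_N,I_N)$. For $\theta\in(\R/2\pi\Z)^{2N}$, set
\[
G(z,\theta)=\frac1N\sum_{i,j=1}^Na(x_i)\,\varphi(\theta_i,\theta_{N+j}),\qquad v=R\nabla_\theta G .
\]
The generator of \eqref{eq:particle} is
\[
L_k=\Delta+\big(k^{2/3}v(z,kz)+O(k^{-1/3})\big)\cdot\nabla .
\]
Let $v_1$ be the first component of $v$. Appendix~\ref{app:drift} constructs trigonometric polynomials $\chi_1,\chi_2,\chi_3$ in $\theta$, depending smoothly on $z$, such that
\begin{equation}\label{eq:cell}
\Delta_\theta\chi_1=-v_1,\qquad\Delta_\theta\chi_2=-v\cdot\nabla_\theta\chi_1,\qquad\Delta_\theta\chi_3=b(x_1)-v\cdot\nabla_\theta\chi_2,
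\end{equation}
where
\[
b(x)=-\frac{24}{5N^2}\,a(x)^3 .
\]
Put $\chi=\sum_{l=1}^3k^{-l/3}\chi_l$. For smooth $\psi$ on $\mathbb T$, let $\psi_k(z)=\psi(x_1)+k^{-1}\psi'(x_1)\chi(z,kz)$. Then, uniformly in $z$,
\begin{align*}
L_k\psi_k&=\psi''(x_1)+\big(k\Delta_\theta\chi+k^{2/3}v_1+k^{2/3}v\cdot\nabla_\theta\chi\big)\psi'(x_1)+O(k^{-1/3})\\
&=\psi''(x_1)+b(x_1)\psi'(x_1)+O(k^{-1/3}),
\end{align*}
where the second line uses \eqref{eq:cell}.

The particle system is an elliptic diffusion on a torus. Its law therefore converges to a unique invariant measure $\Pi_k$, which is symmetric in $x_1,\dots,x_N$. If $\bar\mu_k$ denotes the $x_1$-marginal of $\Pi_k$, then
\[
\lim_{t\to\infty}\E\,W_2^2(\mu^N_t,\delta_0)=\int_{\mathbb T}\mathrm{dist}(x,0)^2\,d\bar\mu_k(x).
\]
Since $\int L_k\psi_k\,d\Pi_k=0$, every limit point $\bar\mu$ of $(\bar\mu_k)$ satisfies $\int(\psi''+b\psi')\,d\bar\mu=0$ for all smooth $\psi$. Hence $\bar\mu_k$ converges to
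\[
\bar\mu(x)\propto\exp\Big(-\frac{24A^3}{5N^2}\int_0^x\sin^3(2\pi s)\,ds\Big).
\]
The integral in the exponent is $1$-periodic, and it is positive except at $x=0$. So $\bar\mu\to\delta_0$ as $A\to\infty$. Choose first $A$ and then $k$ large, noting that $\|f_k\|_\infty\le6Ak^{-1/3}$.
\end{proof}

\section{Conclusion}

Non-convergence of MFL-DA requires an interaction at least comparable to the temperature. Steepness, high dimension, metastability and unequal learning rates cannot make up for a small amplitude. The reason is that the work done by the interaction is an area, and every area swept by a Langevin flow costs a fixed proportion of dissipation. A system of finitely many particles has no such threshold.

\paragraph{Open questions.}
We have shown that the optimal threshold is positive, but the constant produced by our proof is small and we do not know the true value. We also do not know whether the factor $(1+\|\nabla f\|_\infty^2t)^{C\varepsilon}$ in \eqref{eq:decay} is needed; in our proof it comes from the intervals that shrink towards the two endpoints. Finally, it would be useful to know how large $N$ must be, in terms of the steepness of $f$, for the particles to pass from the behavior in Theorem~\ref{thm:particle}(ii) to that in (i).

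\begin{thebibliography}{99}\small

\bibitem[An and Wang(2026)]{AW26}
J.~An and L.~Wang. Local algebraic stability of Wasserstein gradient descent-ascent and mean field Langevin dynamics without spectral gap. arXiv:2610.35528, 2026.

\bibitem[Auscher and Egert(2016)]{AE16}
P.~Auscher and M.~Egert. On non-autonomous maximal regularity for elliptic operators in divergence form. \emph{Arch. Math.}, 107, 2016.

\bibitem[Bakry et~al.(2014)]{BGL14}
D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Bogachev et~al.(2019)]{BRS19}
V.~I. Bogachev, M.~R\"ockner, and S.~V. Shaposhnikov. Convergence in variation of solutions of nonlinear Fokker--Planck--Kolmogorov equations to stationary measures. \emph{J. Funct. Anal.}, 276, 2019.

\bibitem[Caffarelli and Silvestre(2007)]{CS07}
L.~Caffarelli and L.~Silvestre. An extension problem related to the fractional Laplacian. \emph{Comm. Partial Differential Equations}, 32, 2007.

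\bibitem[Cai et~al.(2025)]{CMWW25}
Y.~Cai, S.~Mitra, X.~Wang, and A.~Wibisono. On the convergence of min-max Langevin dynamics and algorithm. In \emph{COLT}, 2025.

\bibitem[Chan-Ashing and Cormier(2026)]{CC26}
S.~Chan-Ashing and Q.~Cormier. Metastable confinement of particle systems near linearly stable McKean--Vlasov equilibria. arXiv:2610.13655, 2026.

\bibitem[Chizat(2022)]{Chi22}
L.~Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. \emph{Trans. Mach. Learn. Res.}, 2022.

\bibitem[Conger et~al.(2024)]{CHMR24}
L.~Conger, F.~Hoffmann, E.~Mazumdar, and L.~J. Ratliff. Coupled Wasserstein gradient flows for min-max and cooperative games. Preprint, 2024.

\bibitem[Dobrushin(1968)]{Dob68}
R.~L. Dobrushin. The description of a random field by means of conditional probabilities and conditions of its regularity. \emph{Theory Probab. Appl.}, 13, 1968.

\bibitem[Domingo-Enrich et~al.(2020)]{DE20}
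C.~Domingo-Enrich, S.~Jelassi, A.~Mensch, G.~Rotskoff, and J.~Bruna. A mean-field analysis of two-player zero-sum games. In \emph{NeurIPS}, 2020.

\bibitem[Eberle et~al.(2019)]{EGZ19}
A.~Eberle, A.~Guillin, and R.~Zimmer. Quantitative Harris-type theorems for diffusions and McKean--Vlasov processes. \emph{Trans. Amer. Math. Soc.}, 371, 2019.

\bibitem[Fefferman et~al.(1991)]{FKP91}
R.~Fefferman, C.~Kenig, and J.~Pipher. The theory of weights and the Dirichlet problem for elliptic equations. \emph{Ann. of Math.}, 134, 1991.

\bibitem[Kaplan(1966)]{Kap66}
S.~Kaplan. Abstract boundary value problems for linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 20, 1966.

\bibitem[Lu(2023)]{Lu23}
Y.~Lu. Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games: a mean-field perspective. In \emph{ICML}, 2023.

\bibitem[Mourrat and Pillaud-Vivien(2026)]{MP26}
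J.-C. Mourrat and L.~Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.

\bibitem[Nazarov et~al.(1999)]{NTV99}
F.~Nazarov, S.~Treil, and A.~Volberg. The Bellman functions and two-weight inequalities for Haar multipliers. \emph{J. Amer. Math. Soc.}, 12, 1999.

\bibitem[Nitanda et~al.(2022)]{NWS22}
A.~Nitanda, D.~Wu, and T.~Suzuki. Convex analysis of the mean field Langevin dynamics. In \emph{AISTATS}, 2022.

\bibitem[Otto and Villani(2000)]{OV00}
F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.

\bibitem[Pavliotis and Stuart(2008)]{PS08}
G.~A. Pavliotis and A.~M. Stuart. \emph{Multiscale Methods: Averaging and Homogenization}. Springer, 2008.

\bibitem[Petermichl and Wittwer(2002)]{PW02}
S.~Petermichl and J.~Wittwer. A sharp estimate for the weighted Hilbert transform via Bellman functions. \emph{Michigan Math. J.}, 50, 2002.

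\bibitem[Reimann(2002)]{Rei02}
P.~Reimann. Brownian motors: noisy transport far from equilibrium. \emph{Phys. Rep.}, 361, 2002.

\bibitem[Seo et~al.(2026)]{SSMC26}
G.~Seo, M.~Shin, P.~Monmarch\'e, and B.~Choi. Local exponential stability of mean-field Langevin descent--ascent and associated particle system. arXiv:2602.01564, 2026.

\bibitem[Wang and Chizat(2024)]{WC24}
G.~Wang and L.~Chizat. Open problem: convergence of single-timescale mean-field Langevin descent-ascent for two-player zero-sum games. In \emph{COLT}, 2024.

\bibitem[Wang and Chizat(2026)]{WC26}
G.~Wang and L.~Chizat. Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999, 2026.

\bibitem[Young(1936)]{You36}
L.~C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.}, 67, 1936.

\end{thebibliography}

\appendix
\section{Supplementary proofs}

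\subsection{The area inequality}\label{app:area}

The following bound, used in Lemma~\ref{lem:work}, is a variant of the classical argument of \citet{You36}. If $\xi:\Sc\to L^\infty$ is Lipschitz, and $\zeta:\Sc\to L^1$ is continuous and piecewise $C^1$, then
\[
\Big|\int_\Sc\langle\xi,\partial_t\zeta\rangle\,dt\Big|\le[\xi]_\infty[\zeta]_1 .
\]
To see this, let $\mathcal A(r)=r^{-1}\int_\Sc\langle\xi_t,\zeta_{t+r}-\zeta_t\rangle\,dt$. Then $\mathcal A(0+)$ is the integral to be bounded, and $\mathcal A(\infty)=0$. Splitting an increment of length $2r$ into two halves gives
\[
\mathcal A(r)-\mathcal A(2r)=\frac1{2r}\int_\Sc\langle\xi_t-\xi_{t-r},\zeta_{t+r}-\zeta_t\rangle\,dt .
\]
Integrate against $dr/r$ over $(0,\infty)$. The left side gives $\mathcal A(0+)\log2$. By Cauchy--Schwarz, the right side is at most $\frac12[\xi]_\infty[\zeta]_1$ in absolute value. Since $2\log2>1$, the bound follows.

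\subsection{The effective drift}\label{app:drift}

We solve \eqref{eq:cell}. Write $G=\sum_p\hat G_pe^{ip\cdot\theta}$ and $\{p,q\}:=Rp\cdot q$. Then
\[
v=\sum_pi\,Rp\,\hat G_pe^{ip\cdot\theta},\qquad\chi_1=\sum_p\frac{i(Rp)_1}{|p|^2}\hat G_pe^{ip\cdot\theta}.
\]
The mean of $v\cdot\nabla_\theta\chi_1$ is $\sum_pi\{p,p\}(Rp)_1|\hat G_p|^2/|p|^2$, which vanishes because the summand is odd in $p$. We may therefore take
\[
\chi_2=-\sum_{p+q\ne0}\frac{i\{p,q\}(Rp)_1}{|p|^2|p+q|^2}\hat G_p\hat G_q\,e^{i(p+q)\cdot\theta}.
\]
The equation for $\chi_3$ is solvable precisely when $b$ is the mean of $v\cdot\nabla_\theta\chi_2$, namely
\[
b=-i\sum_{p+q+s=0}\frac{\{s,s\}\{p,q\}(Rp)_1}{|s|^2|p|^2}\,\hat G_p\hat G_q\hat G_s .
\]

Every frequency of $G$ has exactly one nonzero entry among its first $N$ coordinates and exactly one among its last $N$. Three such vectors can sum to zero only if they have the same support. Because of the factor $(Rp)_1$, this support must be $\{1,N+j\}$ for one of the $N$ values of $j$.

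On such a support the frequencies are $\pm p_l$, with coefficients $\mp i\,a(x_1)/N$. The triples with zero sum are the permutations of $\pm(p_1,p_2,p_3)$. Since $\{p_1,p_1\}=\{p_2,p_2\}=0$, only $s=\pm p_3$ contributes, and the two signs contribute equally. Finally,
\[
\{p_3,p_3\}=-8,\qquad|p_3|^2=10,\qquad\{p_1,p_2\}=-4,\qquad\frac{(Rp_1)_1}{|p_1|^2}+\frac{(Rp_2)_1}{|p_2|^2}=-\frac34 .
\]
Hence
\[
b=2N\,(-i)^4\Big(\frac{a(x_1)}N\Big)^3\cdot\frac{32}{10}\cdot\Big(-\frac34\Big)=-\frac{24}{5N^2}\,a(x_1)^3 .
\]

\end{document}
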